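\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\Db}{\overline{\mathbb{D}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Htwo}{\mathcal{H}_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{\bf Regular Distributed $\Htwo$ Control by Dynamic Output Feedback:\\ Optimal Protocols and the Order Needed to Approach Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

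\begin{abstract}
We study the distributed $\Htwo$ problem for identical linear agents on a connected, undirected weighted graph. All agents apply the same linear time-invariant protocol, of any order, to relative output measurements, and the agent model satisfies the regularity assumptions of standard $\Htwo$ control. This problem is non-convex. We prove that, if some protocol synchronizes the network, then the infimal cost is attained by a possibly infinite-dimensional protocol whose disagreement responses decay exponentially. Protocols of order $O(\log(1/\varepsilon))$ come within $\varepsilon$ of the optimum. Unless some optimal protocol has finite order, logarithmic order is also necessary. For agents that are not asymptotically stable and have a single input or a single output, we rule out an optimum of finite order on every graph whose diameter exceeds twice the state dimension. As an example, the optimal protocol for three integrators on a path is determined explicitly.
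\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec_intro}

A standard way to synchronize identical linear agents is to give each of them a copy of one dynamic controller, driven by the differences between its output and those of its neighbors \cite{FaxMurray}. When the agents are disturbed and their measurements are noisy, the quality of such a protocol is naturally measured by an $\Htwo$ norm. For a single system, the best controller exists and has the order of the plant. In a network, one controller has to serve all Laplacian eigenvalues at once, and the classical theory does not apply.

The literature has therefore concentrated on sufficient conditions for a prescribed performance, with protocols of a form fixed in advance, see e.g.\ \cite{Massioni}, \cite{LiDuanChen}, \cite{Jiao2018} and \cite{JiaoHet}. For dynamic output feedback, Jiao, Trentelman and Camlibel \cite{Jiao2020} obtained such conditions for observer based protocols and a cost that penalizes the disagreement along the edges. They motivate their suboptimal approach by two unresolved questions: whether an optimal protocol exists, and whether it has a closed form. A third question arises once the form of the protocol is left free. If no protocol of a given order meets the tolerance, how much further does one have to search?

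The theory of structured controllers does not settle these questions. The set of Youla parameters is convex precisely under quadratic invariance \cite{Rotkowitz}, \cite{LessardLall}, which fails here when the Laplacian has two distinct nonzero eigenvalues. The exact solutions in \cite{Madjidian} and \cite{Kashyap} concern other information structures, and the benefit of additional controller states under relative feedback is discussed as an open issue in \cite{Jensen}. Synchronizability is related to gain margins \cite{Qi} and to simultaneous stabilization, which is notoriously difficult \cite{Blondel}. Optimality conditions for several plants and a controller of fixed order were derived in \cite{MacMartin}. Optimal controllers of infinite order are known to occur in $\Htwo$ control with stable compensators \cite{Ganesh} and in mixed $\Htwo/\mathcal{H}_\infty$ control \cite{Megretski}.

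In this paper we take the agents and the cost of \cite{Jiao2020}, and optimize over identical relative output feedback protocols of \emph{all} orders. We assume that the $\Htwo$ problem for one agent is regular and that some protocol synchronizes the network. The graph is any connected, undirected weighted graph. Our contributions are as follows.
\begin{enumerate}[1)]
\item An optimal protocol exists, possibly of infinite order. Its transfer matrix is meromorphic across the imaginary axis and vanishes at infinity, and the disagreement responses decay exponentially.
\item The best cost at order $\ell$ converges to the optimum exponentially in $\ell$, at a rate that can be bounded in advance from the data and an upper bound on the cost. Hence the suboptimality problem over all orders can be decided, up to any positive margin, by a finite computation.
\item Either some optimal protocol has finite order, or the convergence is no faster than exponential. In the second case, the least order that comes within $\varepsilon$ of the optimum is $\Theta(\log(1/\varepsilon))$.
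\item The second case occurs whenever the agents are not asymptotically stable, have a single input or a single output, and the diameter of the graph exceeds twice their state dimension.
\end{enumerate}
The first three results hold for any numbers of inputs and outputs. We know of no earlier existence theorem or order bound for this problem. Communication between the controllers is covered if the transmitted signals are noisy and penalized. The noise-free exchange of inputs used in \cite{Jiao2020} is a singular limit that we do not treat, see Remark \ref{rem_comm}.

The key step is to compose the protocol with a self-map of the frequency domain. This preserves the distributed structure, and for an optimal protocol it bounds the local Dirichlet integral \cite{Richter} of the closed loop. We then use a reflection argument of the kind Lempert \cite{Lempert} used for extremal discs. The lower bound adapts Gonchar's principle that very fast rational approximation forces single-valuedness \cite{Gonchar}. The pole argument behind 4) is related to the conditions of Meier and Luenberger \cite{Meier} in model reduction.

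Section \ref{sec_prelim} collects notation and known facts, and Section \ref{sec_prob} states the problem. Section \ref{sec_single} treats one linear system under several loop gains and contains most of the proofs. Section \ref{sec_mas} gives the main theorem for networks. Examples follow in Section \ref{sec_example}, and conclusions in Section \ref{sec_conclusion}.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation and Hardy spaces}

The Frobenius norm of a matrix $X$ is $|X|$, and $X^*$ is its conjugate transpose. We write $\D$ for the open unit disc and $\T$ for the unit circle. An integral without limits is taken over $\T$ with normalized arc length, $\|\cdot\|_p$ is the corresponding $L^p$ norm, and $H^p$ is the Hardy space of $\D$. A function $f$ is \emph{real} if $f(\bar z)=\overline{f(z)}$. We use the following facts, see \cite{Duren} for (F1)--(F3) and \cite{Levin} for (F4).
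\begin{enumerate}[(F1)]
\item Every $f\in H^2$ has nontangential limits almost everywhere, and $|f(w)|^2\le\|f\|_2^2/(1-|w|^2)$. If $\psi:\D\to\D$ is holomorphic and $\psi(0)=0$, then $\|f\circ\psi\|_p\le\|f\|_p$.
\item For $1<p<\infty$, the projection onto the Fourier modes of positive index is bounded on $L^p$, and the radial maximal operator is bounded from $H^p$ to $L^p$.
\item Let $0<\theta<1$ and $f\in H^2$. The bound $|f'(w)|\le C(1-|w|)^{\theta-1}$, $\theta$-H\"older continuity on $\T$, and $\theta$-H\"older continuity on $\Db$ are equivalent. The constants agree up to factors depending only on $\theta$.
\item (Cartan's lemma.) If $\pi$ is a monic polynomial of degree $d$ and $\delta>0$, then $|\pi(z)|\ge(\delta/e)^d$ outside finitely many discs whose radii sum to at most $2\delta$.
\end{enumerate}

\subsection{Graph theory}

The network is a connected, simple, undirected graph on $N\ge2$ nodes with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We denote by $\sigma$ the number of \emph{distinct} nonzero eigenvalues. The diameter of the graph is at most $\sigma$. Indeed, the first power of $L$ with a nonzero $(i,j)$ entry is the distance from $i$ to $j$, and all powers lie in the span of $I,L,\dots,L^\sigma$.

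\section{Problem Formulation}\label{sec_prob}

The agents are
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i+Ed_i,\qquad y_i=C_1x_i+D_1d_i+D_3u_i,\qquad \eta_i=C_2x_i+D_2u_i,
\end{equation}
with state $x_i\in\mathbb{R}^n$, input $u_i\in\mathbb{R}^m$, measurement $y_i\in\mathbb{R}^r$, disturbance $d_i$ and controlled output $\eta_i$. The model of \cite{Jiao2020} has $D_3=0$. We put $P(s)=D_3+C_1(sI-A)^{-1}B$.

Throughout, the agent is \emph{regular}. By this we mean that $(A,B)$ is stabilizable, $(C_1,A)$ is detectable,
\[
D_1E^\top=0,\qquad D_2^\top C_2=0,\qquad D_1D_1^\top=I_r,\qquad D_2^\top D_2=I_m,
\]
and no imaginary eigenvalue of $A$ is uncontrollable from $E$ or unobservable from $C_2$. Only the last condition is additional to those of \cite{Jiao2020}. It is the usual condition for the two Riccati equations to have stabilizing solutions.

A \emph{protocol of order $\ell$} has the form
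\begin{equation}\label{protocol}
\dot w_i=A_cw_i+B_c\sum_{j=1}^Na_{ij}(y_i-y_j),\qquad u_i=-C_cw_i,\qquad w_i\in\mathbb{R}^\ell .
\end{equation}
Its transfer matrix is $K(s)=C_c(sI-A_c)^{-1}B_c$. A feedthrough term would make the cost infinite.

\begin{defn}
The protocol \eqref{protocol} \emph{synchronizes} the network if, without disturbances and for all initial states, $x_i-x_j\to0$ and $w_i-w_j\to0$ for all $i,j$. Its \emph{cost} $J(K)$ is the squared $\Htwo$ norm from $(d_1,\dots,d_N)$ to the edge outputs $\sqrt{a_{ij}}(\eta_i-\eta_j)$, $i<j$.
\end{defn}

Let $J^*_\ell$ be the infimum of the cost over synchronizing protocols of order at most $\ell$, with $\inf\emptyset=\infty$, and let $J^*=\inf_\ell J^*_\ell$.

We also need protocols of infinite order. An \emph{analytic protocol} is a real transfer matrix $K$ that is meromorphic on a neighborhood of $\{\re s\ge0\}\cup\{\infty\}$ in the Riemann sphere, with $K(\infty)=0$. It is \emph{synchronizing} if
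\begin{equation}\label{fourblock}
\begin{pmatrix}I\\P\end{pmatrix}(I+\lambda_iKP)^{-1}\begin{pmatrix}I&\lambda_iK\end{pmatrix},\qquad i=2,\dots,N,
\end{equation}
have no poles in $\re s\ge0$, and its cost is defined as before. The singularities of \eqref{fourblock} then lie in a compact subset of the open left half plane, so the impulse responses of the disagreement modes decay exponentially. For minimal realizations of rational $K$ the two notions of synchronization agree, by Lemma \ref{lem_modes} below.

\begin{prob}\label{prob1}
Determine whether $J^*$ is attained, and whether it is attained at finite order. Given a tolerance $\gamma>J^*$, determine the order needed to achieve $J(K)<\gamma$.
\end{prob}

We first study the corresponding problem for a single system.

\section{Optimal $\Htwo$ Control by Dynamic Output Feedback for a Linear System with Several Loop Gains}\label{sec_single}

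Let $J_1(K)$ be the squared $\Htwo$ norm from $d$ to $\eta$ for one copy of \eqref{agent} with $u=-Ky$. Given gains $1=\mu_1\le\dots\le\mu_k$, call a strictly proper real rational $K$ \emph{feasible} if each $\mu_iK$ is internally stabilizing. In this section we assume that a feasible controller exists, and we minimize $\sum_i\mu_iJ_1(\mu_iK)$.

\subsection{Reformulation on the unit disc}

Let $F$ and $G$ be the optimal state feedback and Kalman gains, so that $A_F=A+BF$ and $A_G=A-GC_1$ are Hurwitz. Define
\begin{equation}\label{Sigma0}
\begin{aligned}
\Sigma_0(s)&=\begin{pmatrix}I&0\\-D_3&I\end{pmatrix}-\begin{pmatrix}F\\C_1\end{pmatrix}(sI-A_G)^{-1}\begin{pmatrix}B-GD_3&G\end{pmatrix},\\
\Sigma_0(s)^{-1}&=\begin{pmatrix}I&0\\D_3&I\end{pmatrix}+\begin{pmatrix}F\\C_1+D_3F\end{pmatrix}(sI-A_F)^{-1}\begin{pmatrix}B&G\end{pmatrix}.
\end{aligned}
\end{equation}
The next result is standard, see \cite[Chapters 12 and 14]{Zhou}.

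\begin{prop}\label{prop_youla}
The formulas $K=\alpha^{-1}\beta$, $(\alpha\ \ \beta)=(I\ \ \tilde Q)\Sigma_0$ give a bijection between stable, strictly proper real rational $\tilde Q$ and strictly proper internally stabilizing $K$. The McMillan degrees of $K$ and $\tilde Q$ differ by at most $n$. Moreover, $J_1(K)=J_0+\|\tilde Q\|_{\Htwo}^2$, where $J_0$ is the optimal cost for one system.
\end{prop}

Substitute $z=(s-1)/(s+1)$. With $\kappa=(s+1)/\sqrt2$, put
\[
Q=\kappa\tilde Q,\qquad \Sigma=\diag(I,\kappa^{-1}I)\,\Sigma_0\,\diag(I,\kappa I),\qquad \Sigma_i=\Sigma\,\diag(I,\mu_i^{-1}I),\qquad H_i=\Sigma_1\Sigma_i^{-1},
\]
all regarded as functions of $z$. Then $\|Q\|_2=\|\tilde Q\|_{\Htwo}$. The upper right blocks in \eqref{Sigma0} are strictly proper, so $\Sigma$ and $\Sigma^{-1}$ have no poles in $\Db$. If $Q_i$ is the parameter of $\mu_iK$, then $(I\ \ Q_i)\Sigma_i$ and $(I\ \ \kappa K)$ have the same row space away from the poles of $K$. This leads to the following definition.

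\begin{defn}
A tuple $\bQ=(Q_1,\dots,Q_k)$ of real $m\times r$ functions in $H^2$ is \emph{admissible} if, for each $z\in\D$, the row space of $(I\ \ Q_i(z))\Sigma_i(z)$ is independent of $i$. Equivalently,
\begin{equation}\label{adm}
\begin{pmatrix}I&Q_1\end{pmatrix}H_i\begin{pmatrix}-Q_i\\I\end{pmatrix}=0\quad\text{on }\D,\qquad i=1,\dots,k.
\end{equation}
We put $|\bQ|^2=\sum_i\mu_i|Q_i|^2$ and $\Phi(\bQ)=\|\bQ\|_2^2$.
\end{defn}

For a matrix $H$ partitioned like $\Sigma$, write $X\star H=(H_{11}+XH_{21})^{-1}(H_{12}+XH_{22})$ when the inverse exists. Then $(I\ \ X)H$ and $(I\ \ X\star H)$ have the same row space, and
\begin{equation}\label{star}
X\star H-X=(H_{11}+XH_{21})^{-1}\begin{pmatrix}I&X\end{pmatrix}(H-I)\begin{pmatrix}-X\\I\end{pmatrix}.
\end{equation}
For an admissible tuple, define
\begin{equation}\label{UV}
U_i=\begin{pmatrix}I&Q_i\end{pmatrix}H_i^{-1}\begin{pmatrix}I\\0\end{pmatrix},\qquad V_i=H_{i,22}-H_{i,21}Q_i .
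\end{equation}
Both are affine in $Q_i$. By \eqref{adm}, $U_i(I\ \ Q_1)H_i=(I\ \ Q_i)$ and $H_i\binom{-Q_i}{I}=\binom{-Q_1}{I}V_i$. Hence $U_i$ and $V_i$ are invertible, $U_i=(H_{i,11}+Q_1H_{i,21})^{-1}$, and $Q_i=Q_1\star H_i$.

\begin{lem}\label{lem_min}
Feasible controllers correspond bijectively to rational admissible tuples, and
\[
\sum_i\mu_iJ_1(\mu_iK)=J_0\sum_i\mu_i+\Phi(\bQ).
\]
The function $\Phi$ attains its infimum $\Phi_*$ over all admissible tuples.
\end{lem}

\begin{proof}
By Proposition \ref{prop_youla}, a rational tuple defines stabilizing controllers $K_1,\dots,K_k$, and admissibility says that $K_i/\mu_i$ is independent of $i$. This gives the first claim. By (F1), weak convergence in $H^2$ implies pointwise convergence in $\D$, which preserves \eqref{adm}. A weak limit point of a minimizing sequence is therefore a minimizer.
\end{proof}

Lemma \ref{lem_min} does not yet provide an optimal controller. A minimizer might be unbounded on $\T$, in which case it would not be stabilizing, and $\Phi_*$ might be smaller than the infimum over rational tuples. We now exclude both possibilities.

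To keep track of constants, choose $b_0\ge n+m+r$ such that $\Sigma$ and $\Sigma^{-1}$ are holomorphic and bounded by $b_0$ on $|z|\le1+1/b_0$. This number depends only on the agent. Fix
\begin{equation}\label{b}
b\ge\max\Big\{b_0,\ \sum_i\mu_i,\ \Phi_*\Big\}.
\end{equation}
We write $x\lesssim y$, or $y\gtrsim x$, if $x\le b^ay$ for an absolute constant $a$.

\subsection{Regularity of minimizers}

Let $\bQ$ be admissible with $\Phi(\bQ)\le b+1$, and let $p$ be a real polynomial with $\re p>0$ on $\Db$. For small $t>0$, put
\begin{equation}\label{variation}
\psi(z)=z(1-tp(z)),\qquad \bR=\bQ\circ\psi,\qquad Q_i^t=R_i\star\big((\Sigma_i\circ\psi)\Sigma_i^{-1}\big).
\end{equation}
On $\Db$ we have $|\psi|\le1-ct$ for some $c>0$, so $\|\bR\|_\infty=O(t^{-1/2})$ by (F1). Also
\[
(\Sigma_i\circ\psi)\Sigma_i^{-1}=I-tpW_i+O(t^2),\qquad W_i=z\Sigma_i'\Sigma_i^{-1}.
\]
The matrix inverted in the definition of $Q_i^t$ is thus $I+O(t^{1/2})$, and $\bQ^t$ is holomorphic on $\Db$. The row space of $(I\ \ Q_i^t)\Sigma_i$ at $z$ equals that of $(I\ \ Q_i)\Sigma_i$ at $\psi(z)$. Hence $\bQ^t$ is admissible. By \eqref{star},
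\begin{equation}\label{expand1}
Q_i^t=R_i-tp\begin{pmatrix}I&R_i\end{pmatrix}W_i\begin{pmatrix}-R_i\\I\end{pmatrix}+O\big(t^2(1+|R_i|)^3\big).
\end{equation}
Since $t(1+|\bR|)=O(t^{1/2})$, it follows that
\begin{equation}\label{expand2}
|\bQ^t|^2=|\bR|^2-2t\re\big(p\,g(z,\bR)\big)+O\big(t^{3/2}(1+|\bR|)^3\big),
\end{equation}
where
\[
g(z,\bR)=\sum_i\mu_i\tr\left[R_i^*\begin{pmatrix}I&R_i\end{pmatrix}W_i\begin{pmatrix}-R_i\\I\end{pmatrix}\right],\qquad |g(z,\bR)|\lesssim(1+|\bR|)^3 .
\]
The constants in the $O$ terms depend only on $p$ and $b$. For $p=1$ they are $\lesssim1$, and the construction is valid for $0<t\le t_0$, where $t_0<1$ and $t_0\gtrsim1$.

\begin{lem}\label{lem_dilate}
Let $p=1$ and $0<t\le t_0$, and let $\bQ$ be admissible with $\Phi(\bQ)\le\Phi_*+t$. Then
\[
\|\bR\|_4\lesssim1,\qquad\|\bQ^t\|_4\lesssim1,\qquad\|\bQ^t\|_\infty\lesssim t^{-1/2},\qquad\Phi(\bQ^t)-\Phi_*\lesssim t .
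\]
In particular, every minimizer satisfies $\|\bQ\|_4\lesssim1$.
\end{lem}

\begin{proof}
Write $\bR=\sum_j\mathbf r_jz^j$ and $\mathcal E=\sum_jj|\mathbf r_j|^2$. This sum is finite because $\bR(z)=\bQ((1-t)z)$. We have
\[
\|\bQ\|_2^2-\|\bR\|_2^2=\sum_j\big((1-t)^{-2j}-1\big)|\mathbf r_j|^2\ge2t\mathcal E .
\]
The Cauchy--Schwarz inequality, applied to each Taylor coefficient of the tensor square $\bR\otimes\bR$, gives
\[
\|\bR\|_4^4=\|\bR\otimes\bR\|_2^2\le\sum_{j,j'}(j+j'+1)|\mathbf r_j|^2|\mathbf r_{j'}|^2\lesssim1+\mathcal E .
\]
Therefore $\|\bR\|_3^3\le\|\bR\|_2\|\bR\|_4^2\lesssim1+\sqrt{\mathcal E}$. Integrating \eqref{expand2}, we find $C\lesssim1$ with
\[
\Phi_*\le\Phi(\bQ^t)\le\Phi_*+t-2t\mathcal E+Ct(1+\sqrt{\mathcal E}).
\]
This forces $\mathcal E\lesssim1$, which proves the first and last estimates. The other two follow from $|\bQ^t|\lesssim1+|\bR|$, a consequence of \eqref{expand1}. For a minimizer, let $t\to0$ in the first estimate.
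\end{proof}

The freedom in the choice of $p$ turns this integral bound into a pointwise one.

\begin{lem}\label{lem_holder}
Every minimizer $\bQ$ satisfies $|\bQ(z)|\lesssim1$ and $|\bQ(z)-\bQ(w)|\lesssim|z-w|^{1/8}$ on $\Db$.
\end{lem}

\begin{proof}
Write $\bQ=\sum_j\mathbf q_jz^j$ and $\bQ^{[j]}=\sum_{\nu\ge0}\mathbf q_{j+\nu}z^\nu$. For $w\in\D$, let
\[
\mathcal D(w)=\Big\|\frac{\bQ-\bQ(w)}{z-w}\Big\|_2^2=\sum_{j\ge1}|\bQ^{[j]}(w)|^2 .
\]
Define $\mathcal D$ almost everywhere on $\T$ by the same series, using nontangential limits. If $u$ is the Poisson extension of $|\bQ|^2$, then $u(w)-|\bQ(w)|^2=(1-|w|^2)\mathcal D(w)$.

Take any $p$ as in \eqref{variation}. Since $\psi(0)=0$, we have $\int u\circ\psi=u(0)=\|\bQ\|_2^2$. By (F1) and Lemma \ref{lem_dilate}, $\|\bR\|_4\le\|\bQ\|_4<\infty$. Minimality and \eqref{expand2} now give
\[
\int(1-|\psi|^2)\,\mathcal D\circ\psi=\|\bQ\|_2^2-\|\bR\|_2^2\le-2t\re\int p\,g(z,\bR)+O(t^{3/2}).
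\]
Divide by $2t$ and let $t\to0$. For $\zeta\in\T$, the point $\psi(\zeta)$ tends to $\zeta$ nontangentially, and $(1-|\psi(\zeta)|^2)/2t\to\re p(\zeta)$. Thus $\bR\to\bQ$ almost everywhere, and also in $L^3$ because of the $L^4$ bound. Fatou's lemma, applied to the series and to the integral, yields
\begin{equation}\label{key}
\int(\re p)\,\mathcal D\le-\re\int p\,g(z,\bQ)\le\|p\|_4\,\|g(z,\bQ)\|_{4/3}\lesssim\|p\|_4 .
\end{equation}
By uniform approximation, \eqref{key} also holds for the real function
\[
p(z)=\frac{1+\bar wz}{1-\bar wz}+\frac{1+wz}{1-wz},\qquad w\in\D .
\]
Its real part dominates the Poisson kernel at $w$, and $\|p\|_4\lesssim(1-|w|)^{-3/4}$. Each $|\bQ^{[j]}(w)|^2$ is at most the Poisson integral of its boundary values. Hence $\mathcal D(w)\lesssim(1-|w|)^{-3/4}$.

Finally, $\bQ'(w)$ is the value at $w$ of the difference quotient that defines $\mathcal D(w)$. By (F1),
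\[
|\bQ'(w)|^2\le\frac{\mathcal D(w)}{1-|w|^2}\lesssim(1-|w|)^{-7/4}.
\]
The lemma follows from (F3) and $|\bQ(0)|\le\|\bQ\|_2$.
\end{proof}

Since minimizers are bounded, ordinary variations are now available. For a bounded admissible tuple, define on $\T$
\begin{equation}\label{Gamma}
\Gamma=\sum_i\mu_iV_iQ_i^*U_i .
\end{equation}

\begin{lem}\label{lem_first}
There is $c_0\gtrsim1$ with the following property. Let $\bQ$ be admissible and bounded, let $Z\in H^\infty$ be real with $\|Z\|_\infty\le1$, and let $\tau\in\mathbb R$ satisfy $|\tau|(1+\|\bQ\|_\infty)\le c_0$. Then the tuple $\bQ_\tau$ with entries $(Q_1+\tau Z)\star H_i$ is admissible, and
\begin{equation}\label{first}
\Big|\Phi(\bQ_\tau)-\Phi(\bQ)-2\tau\int\tr(Z\Gamma)\Big|\lesssim\tau^2(1+\|\bQ\|_4^4).
\end{equation}
If $\bQ$ is a minimizer, then $\Gamma$ is the boundary value of a holomorphic function $h$ on $\D$ with $h(0)=0$, and $h$ satisfies the bounds of Lemma \ref{lem_holder}.
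\end{lem}

\begin{proof}
By \eqref{UV}, $|U_i|+|V_i|\lesssim1+|Q_i|$. A direct computation gives
\[
(Q_1+\tau Z)\star H_i=Q_i+\tau(I+\tau U_iZH_{i,21})^{-1}U_iZV_i .
\]
For suitable $c_0$ we have $|\tau U_iZH_{i,21}|\le1/2$, and expanding the squared norms gives \eqref{first}. The integral in \eqref{first} is real because all functions involved are real.

At a minimizer this integral vanishes for every $Z$. Taking for $Z$ a matrix unit times $z^\nu$, $\nu\ge0$, shows that the Fourier coefficients of $\Gamma$ of nonpositive index vanish. The bounds on $h$ follow from \eqref{UV}, Lemma \ref{lem_holder} and (F3).
\end{proof}

Next we solve the equation $\Gamma=h$ for the reflected function $Y(z)=Q_1(1/z)$. Introduce the rational map
\[
\cF(z,X,Y)=\sum_i\mu_i\big(H_{i,22}-H_{i,21}(X\star H_i)\big)\,\big(Y\star H_i(1/z)\big)^\top\big(H_{i,11}+XH_{i,21}\big)^{-1},
\]
in which $H_i$ is evaluated at $z$ unless indicated otherwise. On $\T$ we have $Q_i(z)^*=Q_i(1/z)^\top$, so
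\begin{equation}\label{EL}
\Gamma(z)=\cF\big(z,Q_1(z),Q_1(1/z)\big).
\end{equation}

\begin{lem}\label{lem_analytic}
There is $\delta\gtrsim1$ such that every minimizer extends holomorphically to $|z|\le1+\delta$, with $|\bQ|\lesssim1$ there. The derivative $\partial_Y\cF$ is invertible at $(\zeta,Q_1(\zeta),Q_1(1/\zeta))$ for all $\zeta\in\T$.
\end{lem}

\begin{proof}
Fix $\zeta\in\T$. At the stated point, $\partial_Y\cF[\Delta]=\sum_i\mu_iV_i(\bar U_i\Delta\bar V_i)^\top U_i$. Since $U_1$ and $V_1$ are identity matrices,
\[
\tr\big(\bar\Delta\,\partial_Y\cF[\Delta]\big)=\sum_i\mu_i|U_i\bar\Delta V_i|^2\ge|\Delta|^2 .
\]
Thus $\partial_Y\cF$ has an inverse of operator norm at most one.

At the same point, the inverses that occur in $\cF$ are $U_i$ and $\bar U_i$, whose norms are $\lesssim1$. Hence $\cF$ and the maps $Y\star H_i(1/z)$ are holomorphic and $\lesssim1$ on a ball of radius $\gtrsim1$ about this point. By Cauchy's estimates, their first two derivatives are $\lesssim1$ on the ball of half that radius. The contraction proof of the implicit function theorem then gives $\delta_0,\delta_1\gtrsim1$ with the following property. For $(z,X,h')$ within $\delta_1$ of $(\zeta,Q_1(\zeta),h(\zeta))$, the equation $\cF(z,X,Y)=h'$ has exactly one solution $Y$ within $\delta_0$ of $Q_1(1/\zeta)$. This solution is holomorphic in $(z,X,h')$, and $(z,X,Y)$ lies in the smaller ball.

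By the H\"older bounds, we may substitute $X=Q_1(z)$ and $h'=h(z)$ for all $z\in\Db$ with $|z-\zeta|<\delta_2$, where $\delta_2\gtrsim1$. The resulting function is holomorphic inside $\D$ and continuous up to $\T$. After decreasing $\delta_2$, still with $\delta_2\gtrsim1$, uniqueness and \eqref{EL} show that it equals $Q_1(1/z)$ on $\T$. By Morera's theorem, $Q_1(1/z)$ extends from $|z|>1$ to the disc $|z-\zeta|<\delta_2$.

By the identity theorem, these extensions agree on the overlaps of the discs of radius $\delta_2/3$. They are $\lesssim1$, and so are the extensions $Q_i(1/z)=Q_1(1/z)\star H_i(1/z)$. We can take $\delta=\delta_2/4$.
\end{proof}

\subsection{Controllers of finite order}

To bound the order from below, we continue $Y(z)=Q_1(1/z)$ further into the disc.

\begin{lem}\label{lem_algebraic}
Let $\bQ$ be a minimizer. There is a finite set $S\subset\Db$, containing $0$, such that $Y$ continues analytically along every path in $\Db\setminus S$ that starts on $\T$. Along the continuation, $\cF$ is holomorphic at $(z,Q_1(z),Y)$, takes the value $h(z)$, and has invertible $\partial_Y\cF$. If the continuation is single-valued on $\D\setminus S$, then $\bQ$ is rational.
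\end{lem}

\begin{proof}
Let $\mathcal M$ be the field of functions meromorphic near $\Db$, viewed as a subfield of the functions meromorphic near $\T$. By Lemma \ref{lem_analytic} and \eqref{EL}, the entries of $Q_1$ and $h$ lie in $\mathcal M$, and $\cF(z,Q_1,Y)=h$ near $\T$. Let $\mathcal M(Y)$ be the field generated by $\mathcal M$ and the entries of $Y$. If $\partial$ is a derivation of $\mathcal M(Y)$ that vanishes on $\mathcal M$, then $\partial_Y\cF[\partial Y]=0$, and so $\partial=0$. Therefore $\mathcal M(Y)$ is algebraic over $\mathcal M$, see \cite[Chapter VIII, \S5]{Lang}.

Consider the minimal polynomial of a nonzero element of $\mathcal M(Y)$. Remove from $\Db$ the finitely many poles of its coefficients, zeros of its discriminant, and zeros of its constant term. On the remaining set, the element continues along every path and never vanishes. Apply this to the nonzero entries of $Y$, to $\det(H_{i,11}(1/z)+YH_{i,21}(1/z))$ and to $\det\partial_Y\cF$. Let $S$ consist of all removed points, the poles of the $H_i(1/z)$ in $\Db$, and $0$. This proves the first two claims.

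A root of a monic polynomial with meromorphic coefficients grows at most like a power near each point of $S$. If $Y$ is single-valued, it is therefore meromorphic on $\D$. It is also holomorphic on $|z|\ge1$ and at infinity. Hence $Y$ is rational, and so are all $Q_i$.
\end{proof}

Let $\varepsilon_\ell$ be the infimum of $\Phi(\bQ)-\Phi_*$ over the tuples of feasible controllers of order at most $\ell$.

\begin{thm}\label{thm_order}
Let $b$ satisfy \eqref{b}.
\begin{enumerate}[(i)]
\item There is an absolute constant $a$ such that $\varepsilon_\ell\le\exp(-\ell/b^a)$ for all $\ell\ge b^a$.
\item If no minimizer is rational, then there is $c>0$ such that $\varepsilon_\ell\ge e^{-c\ell}$ for all $\ell\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\bQ$ be a minimizer. Write the Taylor polynomial of $Q_1$ of degree $j$ as $Q_1+\tau Z$ with $\|Z\|_\infty\le1$. By Lemma \ref{lem_analytic}, we can take $0\le\tau\lesssim(1+\delta)^{-j}$. Once $j$ exceeds a fixed power of $b$, Lemma \ref{lem_first} applies and gives a rational admissible tuple with $\Phi-\Phi_*\lesssim(1+\delta)^{-2j}$. Its controller has order at most $n+m(j+1)$. Since $\delta\gtrsim1$, the claim follows by taking $a$ large enough.

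(ii) Suppose that there is no such $c$. Then for each $j$ there are $\ell_j\ge1$ and a feasible controller of order at most $\ell_j$ with $\Phi\le\Phi_*+t_j$, where $t_j=e^{-j\ell_j}$. We show that some minimizer is rational. Constants may now depend on the problem data, but not on $j$.

\emph{Step 1: convergence.} For large $j$, apply Lemma \ref{lem_dilate} with $t=t_j$. This gives rational admissible tuples $\bQ^j$, with entries of degree $O(\ell_j)$, such that
\[
\Phi(\bQ^j)=\Phi_*+O(t_j),\qquad\|\bQ^j\|_4=O(1),\qquad\|\bQ^j\|_\infty=O(t_j^{-1/2}).
\]
A subsequence converges weakly to a minimizer $\bQ$. The norms converge as well, so the convergence holds in $L^2$, and then in $L^{7/2}$ by the $L^4$ bound.

Let $\Gamma_j$ be the function \eqref{Gamma} of $\bQ^j$, and let $Y_j(z)=Q_1^j(1/z)$. By \eqref{EL}, $\Gamma_j=\cF(z,Q_1^j,Y_j)$ is rational of degree $O(\ell_j)$, and it has no poles on $\T$. Split $\Gamma_j=h_j+e_j$, where $h_j$ contains the Fourier modes of positive index. By \eqref{UV}, $\Gamma_j$ is a cubic polynomial in $\bQ^j$ and its conjugate, so $\Gamma_j\to h$ in $L^{7/6}$. By (F2), $h_j\to h$ in $H^{7/6}$. Thus $Q_1^j\to Q_1$ and $h_j\to h$ uniformly on compact subsets of $\D$. By (F2) again, along a further subsequence both converge uniformly on almost every closed radius.

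\emph{Step 2: $e_j$ is small on most of the disc.} Apply \eqref{first} to $\bQ^j$, with $Z$ a matrix unit times $z^\nu$ and $\tau=\pm c_1t_j^{1/2}$ for a small constant $c_1$. Since $\Phi\ge\Phi_*$, all Fourier coefficients of $e_j$ are $O(t_j^{1/2})$, uniformly in the index. Hence $|e_j|=O(t_j^{1/2})$ on $|z|=2$.

The poles of $e_j$ lie in $\D$. Let $\pi_j$ be the monic least common denominator of its entries, of degree $d_j=O(\ell_j)$. By the maximum principle, $|\pi_je_j|=O(3^{d_j}t_j^{1/2})$ on $\Db$. By (F4), there is a union $\mathcal B_j$ of discs, with radii summing to at most $2/j^2$, such that
\[
\sup_{\Db\setminus\mathcal B_j}|e_j|=O\big((3ej^2)^{d_j}e^{-j\ell_j/2}\big)\to0 .
\]
We now apply the Borel--Cantelli lemma. Almost every circle $|z|=\varrho<1$ meets only finitely many $\mathcal B_j$. On almost every radius, each closed segment that avoids $0$ meets only finitely many $\mathcal B_j$. Call such circles and radii \emph{good}, where for radii we also require the uniform convergence of Step 1.

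\emph{Step 3: there is no branching.} Let $S$ be the set of Lemma \ref{lem_algebraic} for $\bQ$, and let $\zeta\in\T\setminus S$ be the end point of a good radius. Every loop in $(\D\setminus S)\cup\{\zeta\}$ based at $\zeta$ is homotopic to a loop $z(\theta)$, $0\le\theta\le1$, made of finitely many pieces of good radii and good circles. On this loop, $Q_1^j\to Q_1$ and $\Gamma_j\to h$ uniformly. Let $Y_\theta$ be the continuation of $Y$ along it.

The derivative $\partial_Y\cF$ is invertible along the loop. By compactness, for every sufficiently small $\epsilon>0$ there is therefore $\epsilon'>0$ such that
\[
|\cF(z(\theta),X,Y')-h(z(\theta))|\ge\epsilon'\quad\text{whenever}\quad|Y'-Y_\theta|=\epsilon,\quad|X-Q_1(z(\theta))|\le\epsilon' .
\]
For large $j$, it follows that $|Y_j(z(\theta))-Y_\theta|$ never equals $\epsilon$. This distance is continuous in $\theta$, with values in $[0,\infty]$. At $\theta=0$ it is less than $\epsilon$, because $Y_j(\zeta)=\overline{Q_1^j(\zeta)}\to Y(\zeta)$. So it stays below $\epsilon$.

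Thus $Y_j(\zeta)$ converges both to the initial and to the final value of $Y_\theta$, and these values coincide. By the uniqueness in the implicit function theorem, so do the initial and final germs. The continuation is single-valued, and $\bQ$ is rational by Lemma \ref{lem_algebraic}.
\end{proof}

It remains to give a test for the hypothesis of (ii). We return to the variable $s$. Since $z^{-1}Q_i(1/z)=-\kappa\tilde Q_i(-s)$ and $h(0)=0$, Lemma \ref{lem_first} shows that, for a minimizer,
\begin{equation}\label{ELs}
\sum_i\mu_iV_i\,\tilde Q_i(-s)^\top U_i\quad\text{extends holomorphically to }\re s>0 .
\end{equation}

\begin{thm}\label{thm_irrational}
Assume that $A$ is not Hurwitz, that $\min(m,r)=1$, and that $P(s)=O(s^{-\rho})$ at infinity for an integer $\rho\ge0$. If the gains $\mu_i$ take $\sigma$ distinct values and $\sigma(\rho+1)>2n$, then no minimizer is rational.
\end{thm}

\begin{proof}
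Transposing the system and the controller preserves regularity, stability and cost, so we may assume $m=1$. Suppose that a rational $K$ is optimal, and let $\phi=KP$, a scalar function. By \eqref{Sigma0}, we can write
\[
\Sigma_0^{-1}=\begin{pmatrix}M&\Psi\\PM&\Xi\end{pmatrix},\qquad\Sigma_0=\begin{pmatrix}\Theta&*\\-\Upsilon&*\end{pmatrix},\qquad M=\frac{\det(sI-A)}{\det(sI-A_F)} .
\]
The row $(1\ \ \tilde Q_i)$ is proportional to $(1\ \ \mu_iK)\Sigma_0^{-1}$, so
\begin{equation}\label{Zi}
\tilde Q_i=\frac\Psi M+Z_i,\qquad Z_i=\frac{\mu_i}{1+\mu_i\phi}\cdot\frac{K\Xi-\phi\Psi}{M}.
\end{equation}
From $M\Theta-\Psi\Upsilon=1$ and $\Xi\Upsilon=PM\Theta$ we obtain
\begin{equation}\label{ST}
\frac{\mu_i\phi}{1+\mu_i\phi}=MZ_i\Upsilon,\qquad\frac1{1+\mu_i\phi}=M(\Theta-\tilde Q_i\Upsilon).
\end{equation}
The last function is stable and vanishes at the eigenvalues of $A$ in $\re s\ge0$. Thus $\phi\not\equiv0$. Since $\phi=O(s^{-\rho-1})$, its degree is at least $\rho+1$. Each $1+\mu_i\phi$ therefore has at least $\rho+1$ zeros, counted with multiplicity, all in $\re s<0$. Distinct gains give disjoint sets of zeros.

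Let $s_0$ be a zero of $1+\mu_i\phi$ of multiplicity $\nu$. Let $\nu_F,\nu_G\ge0$ be its algebraic multiplicities as an eigenvalue of $A_F$ and $A_G$. We claim that $\nu\le\nu_F+\nu_G$. Summing over all zeros then gives $\sigma(\rho+1)\le2n$, a contradiction.

Write $\ord$ for the pole order at $s_0$, taken negative at a zero and maximized over the entries of a vector. By \eqref{Sigma0}, $\ord M\le\nu_F$, $\ord\Psi\le\nu_F$ and $\ord\Upsilon\le\nu_G$. If $\nu>\nu_F+\nu_G$, then \eqref{ST} gives
\[
\ord Z_i\ge\nu-\nu_G-\ord M>\nu_F-\ord M\ge\max\{0,\ord(\Psi/M)\}.
\]
By \eqref{Zi}, $\ord Z_j=\ord Z_i-\nu$ whenever $\mu_j\ne\mu_i$. So $\tilde Q_i$ has a pole at $s_0$, of higher order than any such $\tilde Q_j$. In \eqref{ELs}, equal gains contribute equal terms, and all $U_j$, $V_j$ are holomorphic and invertible at $-s_0$. The sum therefore has a pole at $-s_0$, which is impossible. This proves the claim.
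\end{proof}

\section{Optimal Distributed $\Htwo$ Control for Multi-Agent Systems by Dynamic Output Feedback}\label{sec_mas}

We now return to Problem \ref{prob1}. The reduction to Section \ref{sec_single} is the usual modal decomposition, see \cite{FaxMurray} and \cite[Lemma 5]{Jiao2020}.

\begin{lem}\label{lem_modes}
The protocol \eqref{protocol} synchronizes the network if and only if the controller $(A_c,\lambda_iB_c,C_c)$ internally stabilizes one agent for each $i=2,\dots,N$. In that case
\[
J(K)=\sum_{i=2}^N\lambda_iJ_1(\lambda_iK).
\]
\end{lem}

\begin{proof}
Transform all signals by an orthogonal matrix that diagonalizes $L$. The network splits into $N$ systems, of which the $i$th is one agent under the controller $(A_c,\lambda_iB_c,C_c)$. Synchronization means that the states of systems $2,\dots,N$ tend to zero. The squared norm of the edge outputs is $\sum_i\lambda_i|\bar\eta_i|^2$, where the $\bar\eta_i$ are the transformed outputs. Finally, an orthogonal transformation of the disturbance does not change the $\Htwo$ norm.
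\end{proof}

The same transformation of transfer matrices gives the cost formula for analytic protocols. We can now state the main result.

\begin{thm}\label{main}
Consider regular agents \eqref{agent} on a connected, undirected weighted graph, and assume that some protocol \eqref{protocol} synchronizes the network. Let $\gamma\ge J^*$ and
\[
b=\max\Big\{b_0,\ \frac{\gamma+\tr L}{\lambda_2}\Big\},
\]
where $b_0$ is the constant of Section \ref{sec_single}, which depends only on the agent.
\begin{enumerate}[(i)]
\item There is a synchronizing analytic protocol $K_*$ with $J(K_*)=J^*$.
\item There is an absolute constant $a$ such that
\[
J^*_\ell-J^*\le\lambda_2\exp(-\ell/b^a)\qquad\text{for all }\ell\ge b^a .
\]
\item Either some synchronizing protocol of finite order has cost $J^*$, or there is $c>0$ such that $J^*_\ell-J^*\ge e^{-c\ell}$ for all $\ell\ge1$. In the second case, the least order that achieves $J(K)<J^*+\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$, with constants depending on the agent and the graph.
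\item Assume that $A$ is not Hurwitz, that $\min(m,r)=1$, and that $P(s)=O(s^{-\rho})$ at infinity for an integer $\rho\ge0$. If $\sigma(\rho+1)>2n$, then the second case of (iii) holds. This is so if the diameter of the graph exceeds $2n$, or if it exceeds $n$ and $D_3=0$.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Section \ref{sec_single} with $k=N-1$ and $\mu_i=\lambda_{i+1}/\lambda_2$ to the controller $\lambda_2K$. By Lemmas \ref{lem_min} and \ref{lem_modes}, the transfer matrices of synchronizing protocols correspond to rational admissible tuples, and
\begin{equation}\label{JPhi}
J(K)=J_0\tr L+\lambda_2\Phi(\bQ).
\end{equation}
In particular, $b$ satisfies \eqref{b}. Theorem \ref{thm_order}(i) shows that $J^*=J_0\tr L+\lambda_2\Phi_*$, and hence $J_\ell^*-J^*=\lambda_2\varepsilon_\ell$. Statements (ii) and (iii) now follow from Theorem \ref{thm_order}. Statement (iv) follows from Theorem \ref{thm_irrational}, since $\sigma$ is at least the diameter and we may take $\rho=1$ if $D_3=0$.

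For (i), take a minimizer. By Lemma \ref{lem_analytic}, each $\tilde Q_i$ is holomorphic near $\{\re s\ge0\}\cup\{\infty\}$ and vanishes at infinity. Put $(\alpha\ \ \beta)=(I\ \ \tilde Q_1)\Sigma_0$. Then $\alpha(\infty)=I$ and $\beta(\infty)=0$, so $K_*=\lambda_2^{-1}\alpha^{-1}\beta$ is an analytic protocol. By admissibility, $\lambda_{i+1}K_*$ has the parameter $\tilde Q_i$. The matrices \eqref{fourblock} are therefore
\[
\Sigma_0^{-1}\begin{pmatrix}I\\0\end{pmatrix}\begin{pmatrix}I&\tilde Q_i\end{pmatrix}\Sigma_0,
\]
and they have no poles in $\re s\ge0$. The closed loop from $d$ to $\eta$ is a continuous affine function of $\tilde Q_i\in\Htwo$, so the cost formula of Proposition \ref{prop_youla} extends by density. Thus \eqref{JPhi} holds for $K_*$, and $J(K_*)=J^*$.
\end{proof}

The bound in (ii) does not require a synchronizing protocol to be known. It therefore limits the search for one that meets a given tolerance.

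\begin{cor}\label{cor_decide}
There is an algorithm that, given a regular agent and a connected undirected graph with rational data, and rational $\gamma,\varepsilon>0$, does one of the following. It either returns a synchronizing protocol with $J(K)<\gamma$, or certifies that no synchronizing protocol \eqref{protocol} of any order has $J(K)\le\gamma-\varepsilon$.
\end{cor}

\begin{proof}
The entries of $F$ and $G$ are algebraic numbers, so a valid $b_0$, and hence $b$, can be computed. Choose $\ell\ge b^a$ with $\lambda_2\exp(-\ell/b^a)<\varepsilon$. The existence of a synchronizing protocol of order at most $\ell$ with cost below $\gamma$ is expressed by finitely many Lyapunov and trace inequalities, see Lemma \ref{lem_modes} and \cite[Proposition 2]{Jiao2020}. Quantifier elimination decides this, and produces a solution if there is one \cite{Basu}. If there is none, then $J^*>\gamma-\varepsilon$. Otherwise Theorem \ref{main}(ii) would give $J_\ell^*<\gamma$.
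\end{proof}

We have not tried to make the exponent $a$ small, and we do not claim that this algorithm is efficient.

\begin{rem}\label{rem_comm}
The protocols of \cite{Jiao2020} also use the relative inputs $\sum_ja_{ij}(u_i-u_j)$. They have the form \eqref{protocol} for the extended measurement $(y_i,u_i)$. Suppose that the transmitted input is $u_i+\epsilon d_i'$, where $d_i'$ is a new disturbance and $\epsilon>0$ is arbitrary. After this signal is scaled by $1/\epsilon$, the extended agent is regular, with $D_3=(0\ \ \epsilon^{-1}I)^\top$. The design of \cite{Jiao2020} provides a synchronizing protocol for it. So in this architecture Theorem \ref{main} applies on every connected graph, with no assumption of synchronizability. Other messages can be included in the same way, as additional penalized inputs that are measured with noise. We make no claim about $\epsilon=0$, or about the minimum over the two gains of \cite{Jiao2020} alone.
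\end{rem}

\section{Examples}\label{sec_example}

The agent used in \cite[Section 6]{Jiao2020} is regular and has $P(s)=2/(s(s+1))$, so $n=\rho=2$. On any connected graph, $K(s)=\epsilon/(s+1)$ is synchronizing for $0<\epsilon<1/\lambda_N$. If $\sigma=1$, the optimal controller for one agent, divided by $\lambda_2$, is an optimal protocol. If $\sigma\ge2$, Theorem \ref{main}(iv) applies. In particular, on the cycle with six nodes considered there, no protocol \eqref{protocol} is optimal, and the order needed to come within $\varepsilon$ of the optimum is $\Theta(\log(1/\varepsilon))$.

In our second example the optimum can be written down. Consider three agents
\[
\dot x_i=u_i+d_{i,1},\qquad y_i=x_i+d_{i,2},\qquad\eta_i=(x_i,u_i)^\top
\]
on a path with unit weights. Here $F=-1$, $G=1$, $\mu_1=1$ and $\mu_2=3$, and $K(s)=1/(s+1)$ is synchronizing. Let $K_*$ be the protocol of a minimizer, and put $\phi=K_*/s$ and $v=(1+3\phi)/(1+\phi)$. By \eqref{ST}, the functions $T_i=\mu_i\phi/(1+\mu_i\phi)$ satisfy
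\[
T_i=\frac{1+s\tilde Q_i}{(s+1)^2},\qquad T_1=\frac{v-1}2,\qquad T_2=\frac32\Big(1-\frac1v\Big).
\]
Thus $v$ and $1/v$ are holomorphic on $\{\re s\ge0\}\cup\{\infty\}$, with $v(0)=3$ and $v=1+O(s^{-2})$. Moreover $U_2V_2=dT_2/dT_1=3/v^2$. So \eqref{ELs} says that $\tilde Q_1(-s)+9v(s)^{-2}\tilde Q_2(-s)$ is holomorphic in $\re s>0$. Multiplying by $-2sv(s)/(1-s)^2$ shows that
\[
f(s)=v(s)v(-s)-\frac{27}{v(s)v(-s)}
\]
extends to $\re s>0$, with no singularity other than a pole of order at most two at $s=1$. The function $f$ is even, and holomorphic on the imaginary axis and at infinity, with $f(0)=6$ and $f(\infty)=-26$. Hence, for some real $c$,
\[
f(\mathrm i\omega)=\frac{6+c\omega^2-26\omega^4}{(1+\omega^2)^2},\qquad|v(\mathrm i\omega)|^2=\frac{f(\mathrm i\omega)+\sqrt{f(\mathrm i\omega)^2+108}}2 .
\]
Since $\log v=O(s^{-2})$, Cauchy's theorem gives $\int_{-\infty}^\infty\log|v(\mathrm i\omega)|\,d\omega=0$. This integral is strictly increasing in $c$, so it determines $c$. Numerically, $c\approx-98$. The optimal protocol is therefore unique, and it is given by
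\[
K_*(s)=\frac{s\,(v(s)-1)}{3-v(s)},\qquad v(s)=\exp\Big(\frac1\pi\int_{-\infty}^{\infty}\frac{s\log|v(\mathrm i\omega)|}{s^2+\omega^2}\,d\omega\Big),\qquad\re s>0 .
\]
It is irrational by Theorem \ref{main}(iv). The square root displays the branching that limits the rate in Theorem \ref{main}(iii). Irrational solutions of a similar type occur for stable compensators in \cite{Ganesh}.

\section{Conclusion}\label{sec_conclusion}

For regular identical agents on a connected undirected graph, we have shown that the distributed $\Htwo$ problem over identical relative output feedback protocols has an optimal solution, possibly of infinite order, whenever synchronization is possible. An order logarithmic in the inverse accuracy always suffices to approach it. This order is also necessary, unless the optimum is attained at finite order. For agents that are not asymptotically stable and have a single input or a single output, that exception cannot occur on graphs of diameter greater than $2n$. We leave open when it occurs for agents with several inputs and several outputs, and when the optimal protocol is unique.

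\end{document}
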